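# On the dominant of the s-t-cut polytope: Faces and distances

Claude

*Autonomous unpublished manuscript*

**Abstract** Skutella and Weber determined which pairs of vertices of the dominant of the s-t-cut polytope are joined by an edge. For directed as well as undirected graphs, we extend their result from edges to faces of every dimension, and from distance one to every distance $k$. For a graph with $n$ nodes and $m$ edges, our characterization decides in time $O((2n)^k k^2nm)$ whether two vertices are within distance $k$. If $k$ is part of the input, this question is NP-complete. Under the Exponential Time Hypothesis, it cannot be answered in time $f(k)\,n^{o(k)}$.

**Keywords** Cuts · Polyhedral combinatorics · Face lattice · Shortest paths on polyhedra

**Mathematics Subject Classification (2020)** 52B05 · 68Q27 · 90C27 · 90C57

## 1 Introduction

The dominant $P^\uparrow$ of the s-t-cut polytope is the feasible region of the path formulation of the minimum s-t-cut problem. Skutella and Weber [16] described its vertices, facets, and bounded edges. Two questions come next: what are the remaining faces, and when can one vertex be reached from another along at most $k$ edges?

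A test for adjacency does not answer the second question efficiently even for $k=2$, because a vertex may have exponentially many neighbors. For perfect matching polytopes, where adjacency is easy, finding a path of length two is already NP-hard [4]. We show that $P^\uparrow$ behaves differently: every fixed distance can be handled in polynomial time.

**Notation** The graph $G=(V,E)$ is directed or undirected, loopless, and connected. It has $n$ nodes and $m$ edges, and it contains a path from $s$ to $t\ne s$. A directed edge has one *arc*, and an undirected edge has two opposite arcs. Paths and walks follow arcs, whereas *connected* and *component* always refer to induced subgraphs with directions ignored. For $X\subseteq V$, let $\delta(X)$ be the set of edges with an arc leaving $X$. A *basic cut* is an inclusionwise minimal edge set meeting all s-t-paths. We write $\chi^C$ for the incidence vector of $C\subseteq E$.

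**The polyhedron $P^\uparrow$** Reading $x\in\mathbb R^E$ as a vector of lengths, we have

$$
\begin{aligned}
P^\uparrow&:=\operatorname{conv}\{\chi^{\delta(X)}\mid s\in X\subseteq V\setminus\{t\}\}+\mathbb R^E_+\\
&=\{x\ge 0\mid \text{every s-t-path has length at least }1\};
\end{aligned}\tag{1}
$$

see [15, Corollary 13.1b] and [16]. The vertices of $P^\uparrow$ are the incidence vectors of the basic cuts [16, Observation 1]. We write $\operatorname{dist}(C,D)$ for the distance between $\chi^C$ and $\chi^D$ in the graph of $P^\uparrow$, and we call $C$ and $D$ *adjacent* if it equals one.

**Results from the literature** Garg and Vazirani [10] characterized adjacency for an extended formulation of (1). For $P^\uparrow$ itself, Skutella and Weber [16] proved that two basic cuts are adjacent exactly if they are nested and a certain graph is connected. In the undirected case, this graph is induced by the nodes between the cuts. In the directed case, it is an auxiliary bipartite graph. Aguilera, Katz, and Tolomei [1] use a similar bipartite graph for set covering polyhedra. Later work on multicut dominants [6] and Steiner cut dominants [7] concentrates on facets.

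Picard and Queyranne [14] represented the minimum cuts for given capacities as the closed sets of a residual graph. This links bounded faces to Stanley's order polytopes [17]. For undirected graphs, Mohammadi [13] studied a related cell complex on the basic cuts, obtained from the graphic arrangement of Greene and Zaslavsky [11].

Computing distances is known to be hard on perfect matching polytopes [4], independent set polytopes [3], and simple polytopes [2]. Lee [12] bounds distances on order polytopes by counting components. We know of no earlier characterization of any distance greater than one on $P^\uparrow$.

**Our contribution** All results hold for both directed and undirected graphs.

Section 2 prepares the tools. It restates the two adjacency theorems of [16] as one criterion and derives the sharp bound $n-2$ on the diameter.

Section 3 describes the entire face lattice, including the unbounded faces, and gives the dimension of every face (Theorem 1).

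Section 4 contains the main result, a characterization of the pairs of vertices within distance $k$ (Theorem 2). We relax a path to a sequence of *intervals* of cuts and prove that this relaxation is exact. This gives an $O((2n)^kk^2nm)$ algorithm. The case $k=1$ is the theorem of Skutella and Weber. Theorem 3 shows that an exponent linear in $k$ is unavoidable under the Exponential Time Hypothesis.

## 2 Vertices and edges

For a basic cut $C$, let $R(C)$ be the set of nodes reachable from $s$ in $G-C$. Let $T(C)$ be the set of nodes from which $t$ is reachable in $G-C$. These sets are disjoint, but in a directed graph they need not cover $V$. By minimality, every edge of $C$ has an arc from $R(C)$ to $T(C)$; we call these the *arcs of $C$*. Hence $C=\delta(R(C))$, and

$$\text{an arc leaves }R(C)\text{ if and only if it enters }T(C).\tag{2}$$

For basic cuts $C$ and $D$, put
$$Z(C,D):=T(C)\cap R(D).$$

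**Lemma 1** *The conditions $R(C)\subseteq R(D)$, $T(D)\subseteq T(C)$, and $Z(D,C)=\emptyset$ are equivalent.*

*Proof* Either inclusion implies $T(D)\cap R(C)=\emptyset$. Conversely, suppose that this intersection is empty. By (2), a path from $s$ inside $R(C)$ never leaves $R(D)$. Likewise, a path to $t$ inside $T(D)$ lies in $T(C)$. □

We write $C\le D$ if these conditions hold. This is a partial order. Reversing all arcs and interchanging $s$ and $t$ swaps $R$ with $T$ and reverses the order. We call this symmetry *duality*.

A set $X\subseteq V\setminus\{s\}$ is *rooted* if $t\in X$ and every node of $X$ reaches $t$ inside $X$. For such a set, let $R$ be the set of nodes reachable from $s$ in $G-X$, and put $\gamma(X):=\delta(R)$. Every arc leaving $R$ enters $X$. Therefore $\gamma(X)$ is a basic cut with $R(\gamma(X))=R$ and $X\subseteq T(\gamma(X))$. It is the greatest basic cut $C$ with $X\subseteq T(C)$.

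In particular, $\gamma(\{t\})$ is the greatest basic cut, and $C\wedge D=\gamma(T(C)\cup T(D))$. Joins and the least element are obtained by duality. So the basic cuts form a lattice, in analogy with the lattices of Escalante [9], and its operations take time $O(m)$.

**Lemma 2** *If $X$ is rooted and $D$ is a basic cut, then every component of $Z(\gamma(X),D)$ meets $X$.*

*Proof* Let $v\in Z(\gamma(X),D)$, and take an s-v-path inside $R(D)$. Since $v\notin R(\gamma(X))$, the path meets $X$. Let $w$ be its last node in $X$. No node between $w$ and $v$ belongs to $R(\gamma(X))$, as otherwise $v$ would. Applying (2) backwards from $v$, we find that this whole segment lies in $T(\gamma(X))$, and hence in $Z(\gamma(X),D)$. □

**Lemma 3** *Let $L\le U$ be basic cuts.*

(a) *If $Y$ is a union of components of $Z(L,U)$, there is a basic cut $C$ with $L\le C\le U$, $Z(L,C)=Y$, and $Z(C,U)=Z(L,U)\setminus Y$.*

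(b) *Let $L\le C\le U$, and let $K$ be a component of $Z(L,U)$. If $K$ misses $R(C)$, then $K\subseteq T(C)$. If $K$ misses $T(C)$, then $K\subseteq R(C)$.*

*Proof* (a) Put $Y':=Z(L,U)\setminus Y$. By (2), a path from $Y'$ to $t$ inside $T(L)$ stays in $Y'$ until it enters $T(U)$. So $X:=T(U)\cup Y'$ is rooted. Dually, every node of $R(L)\cup Y$ is reachable from $s$ inside this set, which is disjoint from $X$. Thus $C:=\gamma(X)$ satisfies $R(L)\cup Y\subseteq R(C)$ and $X\subseteq T(C)$. This gives $L\le C\le U$. Both $Z(L,C)$ and $Z(C,U)$ then lie in $Z(L,U)$, and the two equations follow.

(b) Suppose that $v\in K\setminus T(C)$. Follow a v-t-path inside $T(L)$ up to the last node $w$ before it first enters $T(C)$. By (2), $w\in R(C)$. The segment from $v$ to $w$ avoids $T(C)\supseteq T(U)$, so it stays in $R(U)$ and hence in $K$. Thus $K$ meets $R(C)$. The second assertion is dual. □

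The next lemma is the criterion of [16] in the present notation. We include a proof because we need this particular form.

**Lemma 4** *Two distinct basic cuts are adjacent if and only if they can be named $C,D$ so that $C\le D$ and $Z(C,D)$ is connected.*

*Proof* We use the following consequence of (2). If $C\le D$, then each arc of $C$ is an arc of $D$ or has its head in $Z(C,D)$. Likewise, each arc of $D$ is an arc of $C$ or has its tail in $Z(C,D)$.

Let $C,D$ be adjacent. Their edge is the set of minimizers of a nonnegative objective. So any two s-t-cuts $C',C''$ with
$$\chi^{C'}+\chi^{C''}\le\chi^C+\chi^D\tag{3}$$
belong to $\{C,D\}$. By submodularity, (3) holds for $\delta(R(C)\cap R(D))$ and $\delta(R(C)\cup R(D))$. Say the first of these is $C$. Then $R(C)\subseteq R(D)$, that is, $C\le D$.

Suppose that $Z:=Z(C,D)$ splits into nonempty sets $Y,Y'$ with no edge between them. Lemma 3(a), applied to $Y$ and to $Y'$, gives cuts $C',C''\notin\{C,D\}$. Each of their arcs is an arc of $C$ or of $D$, since otherwise it would join $Y$ and $Y'$. A common arc of $C'$ and $C''$ has no end in $Z$, so it is an arc of both $C$ and $D$. Thus (3) holds, a contradiction.

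Conversely, let $C\le D$ with $Z$ connected, and let $x$ lie in the smallest face containing both vertices. Then $x$ vanishes outside $C\cup D$. It also gives length one to every s-t-walk that meets each of $C$ and $D$ exactly once. Walks through $R(C)$ and $T(D)$ show that $x_e=1$ on $C\cap D$.

An *entry* of $v\in Z$ is an arc of $C$ from whose head $v$ is reachable inside $Z$. An *exit* of $v$ is an arc of $D$ whose tail is reachable from $v$ inside $Z$. By (2), tracing back an s-v-path inside $R(D)$ yields an entry, and an exit exists by duality. For each entry $e$ and exit $f$ of $v$ we have $x_e+x_f=1$. So all entries of $v$ have a common value $\lambda(v)$, and all exits have the value $1-\lambda(v)$. The two ends of an arc inside $Z$ share an entry. Hence $\lambda$ is constant, and $x=\lambda\chi^C+(1-\lambda)\chi^D$. □

**Corollary 1** *The distance between basic cuts $C$ and $D$ is at most the number of components of $Z(C,D)$ plus the number of components of $Z(D,C)$. In particular, the diameter of $P^\uparrow$ is at most $n-2$. This bound is attained for every $n\ge3$.*

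*Proof* Let $B:=C\wedge D$. By Lemmas 3(a) and 4, we can walk from $B$ to $D$ using one edge per component of $Z(B,D)$. By Lemma 2, each such component meets $Z(C,D)$. As $Z(C,D)\subseteq Z(B,D)$, it contains a component of $Z(C,D)$. The same argument applies to $B$ and $C$. The sets $Z(C,D)$ and $Z(D,C)$ are disjoint and avoid $s$ and $t$, which gives the bound $n-2$. If $G$ consists of $n-2$ internally disjoint s-t-paths of length two, the graph of $P^\uparrow$ is the $(n-2)$-cube. □

## 3 Faces

For $x\in P^\uparrow$, an s-t-walk is *tight* if its length is one. Let $A(x)$ be the set of arcs on tight walks, and let $S(x)\subseteq E$ be the support of $x$. Let $F(x)$ be the smallest face containing $x$.

**Lemma 5** *We have $F(x)\subseteq F(x')$ if and only if $A(x)\supseteq A(x')$ and $S(x)\subseteq S(x')$.*

*Proof* The nonnegativity and walk inequalities are valid and include the system (1). So $F(x)\subseteq F(x')$ holds exactly if each of them that is tight at $x'$ is tight at $x$. It remains to see that every s-t-walk in $A(x)$ is tight. Tight walks are shortest walks, so the distance from $s$ increases along each arc of $A(x)$ by exactly the length of that arc. If $A(x)\neq\emptyset$, the distance of $t$ is one, and the claim follows. □

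We now determine which pairs $(A(x),S(x))$ occur. Let $A$ be a nonempty set of arcs and $S$ a set of edges. Call an arc *flat* if its edge is not in $S$. The *blocks* of $(A,S)$ are the components of the graph formed by all end nodes of arcs of $A$ and the flat arcs of $A$. Define a digraph $\Gamma$ on the blocks, with loops allowed, as follows:

- A nonflat arc of $A$ from block $B$ to block $B'$ gives an arc $B\to B'$.
- A nonempty walk from $B$ to $B'$ consisting of flat arcs outside $A$ gives an arc $B'\to B$.

**Definition 1** The pair $(A,S)$ with $A\ne\emptyset$ is a *frame* if every arc of $A$ lies on an s-t-walk in $A$, the nodes $s$ and $t$ lie in different blocks, and $\Gamma$ has no directed cycle or loop. The pair $(\emptyset,S)$ is a frame if $S$ meets every s-t-path. In both cases, an edge of $S$ with no arc in $A$ is called *free*.

For a frame with $A\neq\emptyset$, every block lies on a path in $\Gamma$ from the block of $s$ to the block of $t$. Let $O(\Gamma)$ be the set of functions $p$ on the blocks that are nondecreasing along $\Gamma$ and satisfy $p(s)=0$ and $p(t)=1$. Here $p(v)$ denotes the value on the block of $v$. This is an order polytope [17]. If there are $b$ blocks, its dimension is $b-2$.

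**Lemma 6** *The pairs $(A(x),S(x))$ with $x\in P^\uparrow$ are exactly the frames.*

*Proof* The support of every point of $P^\uparrow$ meets all s-t-paths, and a frame $(\emptyset,S)$ is realized by $2\chi^S$. So it suffices to consider nonempty arc sets.

Given $x$, let $d$ be the distance from $s$. Then $d$ is constant on blocks, $d(t)=1$, and $d$ strictly increases along nonflat arcs of $A(x)$. A nonempty flat walk outside $A(x)$ from a block node $u$ to a block node $v$ gives $d(v)\le d(u)$. Equality would make it part of a tight walk. Thus $d$ strictly increases along every arc of $\Gamma$, and $(A(x),S(x))$ is a frame.

Conversely, let $(A,S)$ be a frame and $p\in O(\Gamma)$. Define
$$
x^p_e:=\begin{cases}p(v)-p(u)&\text{if $e$ has an arc }(u,v)\in A,\\ 2&\text{if $e$ is free},\\ 0&\text{otherwise.}\end{cases}
$$
This is well defined: if both arcs of an undirected edge lie in $A$, they are flat because $\Gamma$ is acyclic.

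An s-t-walk using a free edge has length greater than one. Cut any other s-t-walk at its visits to block nodes. Each piece is an arc of $A$, a flat walk outside $A$, or the reverse of a nonflat arc of $A$. The length of a piece of the first kind equals the increase of $p$ along it. Along the other pieces, $p$ does not increase. Hence $x^p\in P^\uparrow$.

Now choose $p$ strictly increasing along $\Gamma$. Then $p$ strictly decreases along pieces of the last two kinds, so the tight walks are exactly the s-t-walks in $A$. Therefore $A(x^p)=A$ and $S(x^p)=S$. □

**Theorem 1** *For a directed or undirected graph, the nonempty faces of $P^\uparrow$ are in bijection with the frames. The face of $(A,S)$ is contained in the face of $(A',S')$ if and only if $A\supseteq A'$ and $S\subseteq S'$.*

*The face of $(\emptyset,S)$ has dimension $|S|$. The face of any other frame, with $b$ blocks and $r$ free edges, has dimension $b-2+r$. Deleting its free coordinates gives an affinely isomorphic copy of $O(\Gamma)$. A face is bounded exactly if its frame has no free edge.*

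*Proof* The first paragraph follows from Lemmas 5 and 6. Every face is closed under increasing its free coordinates and vanishes outside $S$. This settles the case $A=\emptyset$.

Let $A\ne\emptyset$, and let $x$ be any point of the face. Then $A(x)\supseteq A$ and $S(x)\subseteq S$. So the distances from $s$ define some $p\in O(\Gamma)$, and $x$ agrees with $x^p$ outside the free edges. Conversely, every $x^p$ belongs to the face. The affine map $p\mapsto x^p$ is injective, since every block is reachable from $s$ in $A$. The remaining assertions follow. □

## 4 Distances

We define a relaxation of paths in Sect. 4.1 and prove that it preserves distances. Section 4.2 solves the relaxation, and Sect. 4.3 gives the lower bound.

### 4.1 Corridors

We consider sequences with stages $0,\dots,k$. Step $i$ leads from stage $i-1$ to stage $i$ and has a *direction*, up or down. Whenever a step $i$ is under discussion, we write
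$$(g,h):=\begin{cases}(i-1,\,i)&\text{if step $i$ goes up},\\ (i,\,i-1)&\text{if step $i$ goes down}.\end{cases}$$

**Definition 2** A *corridor* of length $k$ from $C$ to $D$ consists of directions for the $k$ steps, basic cuts $L_j\le U_j$ for $0\le j\le k$, and node sets $K_1,\dots,K_k$. We require $L_0=U_0=C$ and $L_k=U_k=D$, and for every step $i$:

1. $L_g\le L_h$ and $U_g\le U_h$;
2. $K_i$ is a component of $M_i:=Z(L_g,U_h)$;
3. $Z(L_g,L_h)\cup Z(U_g,U_h)\subseteq K_i$.

By Lemma 4, a path $C_0,\dots,C_k$ in the graph of $P^\uparrow$ gives a corridor with $L_j=U_j=C_j$. In a general corridor, neither the cuts $L_j$ nor the cuts $U_j$ need form a path. Duality maps corridors to corridors, interchanging $L$ with $U$ and up with down.

Put $W_j:=Z(L_j,U_j)$. Condition 1 gives $W_{i-1}\cup W_i\subseteq M_i$.

**Lemma 7** *In a corridor, $M_i\setminus K_i\subseteq W_{i-1}\cap W_i$ for every step $i$.*

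*Proof* By condition 3, a component of $M_i$ other than $K_i$ misses both $R(L_h)$ and $T(U_g)$. By Lemma 3(b), it lies in $T(L_h)\cap R(U_g)$, and hence in $W_h\cap W_g$. □

Let $Q$ be a component of $W_j$. By Lemma 7, either $Q\subseteq K_{j+1}$, or $Q$ is disjoint from $K_{j+1}$ and is a component of both $M_{j+1}$ and $W_{j+1}$. Since $W_k=\emptyset$, there is a first step $b>j$ with $Q\subseteq K_b$. We call it the *next step* of $Q$. Note that $Q$ is a component of each of $W_j,\dots,W_{b-1}$ and $M_{j+1},\dots,M_{b-1}$.

**Definition 3** A corridor is *saturated* if the following holds for every step $a$. Whenever $Q\subsetneq K_a$ is a component of $W_a$, the next step of $Q$ has the direction opposite to that of step $a$.

**Lemma 8** *Every corridor of length $k$ can be transformed, in time $O(k^2nm)$, into a saturated corridor with the same length and the same ends.*

*Proof* Given a corridor that is not saturated, we construct one with a larger value of $\sum_j(|T(L_j)|+|R(U_j)|)$. The construction takes time $O(km)$, and the sum is at most $2(k+1)n$, so this suffices.

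Let $Q\subsetneq K_a$ violate Definition 3, and let $b$ be its next step. By duality, we may assume that steps $a$ and $b$ both go up. Since $K_a$ is connected, some $q\in Q$ and $y\in K_a\setminus Q$ are joined by an arc.

*Claim* For $a\le j<b$, we have $y\notin T(L_j)$ and $y\in R(U_j)$.

For each such $j$, the first assertion implies the second. To see this, recall that $q\in W_j$ and apply (2). If the arc is $(q,y)$, it cannot leave $R(U_j)$, because $y\notin T(L_j)\supseteq T(U_j)$. If the arc is $(y,q)$, it enters $T(L_j)$, so $y\in R(L_j)\subseteq R(U_j)$.

We prove the first assertion by induction. It holds for $j=a$ because $y\in M_a\setminus W_a$. Suppose that it first fails at $j$, where $a<j<b$. Then step $j$ goes down, and $y\in T(L_j)\cap R(U_{j-1})=M_j$. This is impossible, since $Q$ is a component of $M_j$. The claim is proved.

Fix a y-t-path $\Pi$ inside $T(L_{a-1})$. For $a\le j<b$, let $\Pi_j$ be the set of nodes of $\Pi$ preceding its first node in $T(L_j)$. The claim and (2) give
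$$y\in\Pi_j\subseteq R(U_j).\tag{4}$$
The set $\Pi_j$ can grow only in an upward step and shrink only in a downward step.

Let $b'$ be the first index with $a<b'<b$ and $\Pi_{b'}\supsetneq\Pi_{b'-1}$. If there is none, put $b':=b$. In either case, step $b'$ goes up. Put $Y:=\Pi_{b'-1}$, and let $a'\ge a$ be the first index with $\Pi_{a'}=Y$. Then $\Pi_j=Y$ for $a'\le j<b'$. If $a'>a$, then step $a'$ goes down and $\Pi_{a'-1}\supsetneq Y$.

For $a'\le j<b'$, the set $T(L_j)\cup Y$ is rooted, and we define
$$L'_j:=\gamma(T(L_j)\cup Y).$$
Then $L'_j\le L_j$ and $T(L'_j)\supsetneq T(L_j)$. At all other stages, which include $0$ and $k$, put $L'_j:=L_j$. The cuts $U_j$ are kept. Let $K'_i$ be the component of $M'_i:=Z(L'_g,U_h)\supseteq M_i$ that contains $K_i$.

To obtain a corridor, we must check that $L'_g\le L'_h$ and $Z(L'_g,L'_h)\subseteq K'_i$ for $a'\le i\le b'$. Since $Z(L'_g,L'_h)\subseteq M'_i$, the inclusion holds as soon as every component of $Z(L'_g,L'_h)$ meets $K'_i$.

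*Case 1: $a'<i<b'$.* From $T(L_g)\cup Y\supseteq T(L_h)\cup Y$ we get $L'_g\le L'_h$. By Lemma 2, every component of $Z(L'_g,L'_h)$ meets $(T(L_g)\cup Y)\cap R(L'_h)$. As $Y\subseteq T(L'_h)$, this set lies in $Z(L_g,L_h)\subseteq K_i$.

*Case 2: $i=a'=a$.* Here $T(L_a)\cup Y\subseteq T(L_{a-1})$. So $L_{a-1}\le L'_a\le L_a$, and $Z(L_{a-1},L'_a)\subseteq Z(L_{a-1},L_a)\subseteq K_a$.

*Case 3: $i=b'$, or $i=a'>a$.* Only $L_g$ has changed, so $L'_g\le L_h=L'_h$. By Lemma 2, every component of $Z(L'_g,L_h)$ meets $K_i\cup Y$. The set $Y$ is connected, and it lies in $M'_i$ by (4). It therefore suffices to find a node of $K_i$ adjacent to $Y$.

If $i=b$, the node $q$ serves. Otherwise $a\le h<b$ and $\Pi_h\supsetneq\Pi_g=Y$. Let $z$ be the node following $Y$ on $\Pi$. Then $z\in T(L_g)\setminus T(L_h)$, and $z\in R(U_h)$ by (4). Thus $z\in M_i\setminus W_h$, and Lemma 7 gives $z\in K_i$. □

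A saturated corridor can be rounded to a path by placing each component of $W_j$ on the side from which its next step will move it.

**Lemma 9** *If there is a corridor of length $k$ from $C$ to $D$, then $\operatorname{dist}(C,D)\le k$.*

*Proof* By Lemma 8, we may assume that the corridor is saturated. Use Lemma 3(a) to choose $C_j$ with $L_j\le C_j\le U_j$ such that

- $Z(L_j,C_j)$ consists of the components of $W_j$ whose next step goes down;
- $Z(C_j,U_j)$ consists of the components of $W_j$ whose next step goes up.

Then $C_0=C$ and $C_k=D$. We show that $C_{i-1}$ and $C_i$ are equal or adjacent. By duality, assume that step $i$ goes up.

Both cuts lie between $L_{i-1}$ and $U_i$. Hence $Z(C_{i-1},C_i)$ and $Z(C_i,C_{i-1})$ lie in $M_i$. A component of $M_i$ other than $K_i$ is a component of both $W_{i-1}$ and $W_i$, with the same next step. It therefore lies in $R(C_{i-1})\cap R(C_i)$ or in $T(C_{i-1})\cap T(C_i)$. Consequently,
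$$Z(C_{i-1},C_i)\cup Z(C_i,C_{i-1})\subseteq K_i.\tag{5}$$

The components of $W_{i-1}$ inside $K_i$ have next step $i$. So the set $K_i\cap R(C_{i-1})=K_i\cap Z(L_{i-1},C_{i-1})$ is empty. Lemma 3(b) gives $K_i\subseteq T(C_{i-1})$, and (5) gives $C_{i-1}\le C_i$.

If $K_i$ misses $T(C_i)$, then $K_i\subseteq R(C_i)$ by Lemma 3(b). Thus $Z(C_{i-1},C_i)=K_i$, and the cuts are adjacent by Lemma 4.

Otherwise $K_i$ meets $Z(C_i,U_i)$, so it contains a component of $W_i$ whose next step goes up. By saturation, that component is all of $K_i$. Then $K_i\subseteq T(C_i)$, and (5) gives $C_{i-1}=C_i$. □

### 4.2 Finding a corridor

A *pattern* of length $k$ specifies a direction and a node $r_i$ for each step $i$. A path $C_0,\dots,C_k$ *follows* the pattern if $C_g\le C_h$ and $r_i\in Z(C_g,C_h)$ for every step $i$. By Lemma 4, every path of length $k$ follows one of the $(2n)^k$ patterns.

For a given pattern, the following *narrowing procedure* propagates lower and upper bounds, in the usual manner of constraint propagation. Start with $L_0=U_0=C$ and $L_k=U_k=D$. For $0<j<k$, let $L_j$ be the least and $U_j$ the greatest basic cut.

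In each round, *reject* if $L_j\not\le U_j$ for some $j$, or if $r_i\notin M_i=Z(L_g,U_h)$ for some $i$. Otherwise, let $K_i$ be the component of $M_i$ containing $r_i$, and apply one of the following rules to one step $i$. *Accept* if no rule applies.

1. If $U_g\not\le U_h$, replace $U_g$ by $U_g\wedge U_h$.
2. If $L_g\not\le L_h$, replace $L_h$ by $L_g\vee L_h$.
3. If $U_g\le U_h$ and a component $Y$ of $Z(U_g,U_h)$ misses $K_i$, replace $U_h$ by a basic cut $U'$ with $U_g\le U'\le U_h$ and $Z(U',U_h)=Y$.
4. If $L_g\le L_h$ and a component $Y$ of $Z(L_g,L_h)$ misses $K_i$, replace $L_g$ by a basic cut $L'$ with $L_g\le L'\le L_h$ and $Z(L_g,L')=Y$.

The cuts $U'$ and $L'$ are supplied by Lemma 3(a).

**Lemma 10** *The procedure stops in time $O(k^2nm)$. If it accepts, it has found a corridor from $C$ to $D$. If some path from $C$ to $D$ follows the pattern, it accepts.*

*Proof* Each rule strictly shrinks some $R(U_j)$ or $T(L_j)$. So there are $O(kn)$ rounds, and each takes time $O(km)$.

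On acceptance, $C\le L_0\le U_0\le C$, and similarly at stage $k$. Each component of $Z(L_g,L_h)$ or $Z(U_g,U_h)$ lies in $M_i$ and meets $K_i$, so it lies in $K_i$. Thus Definition 2 is satisfied.

Let $C_0,\dots,C_k$ follow the pattern. We show that $L_j\le C_j\le U_j$ holds throughout, which excludes rejection. This is true initially, and rules 1 and 2 preserve it because $C_g\le C_h$.

For rule 3, suppose that $C_h\not\le U'$, and choose $v\in R(C_h)\cap T(U')$. Since $C_h\le U_h$, we have $v\in Y$. Since $C_g\le U_g\le U'$, we also have $v\in Z(C_g,C_h)$. The latter set is connected, lies in $M_i$, and contains $r_i$. Hence $v\in K_i$, contrary to the choice of $Y$. Rule 4 is dual. □

Lemmas 8–10 together give the characterization.

**Theorem 2** *Let $C,D$ be distinct basic cuts of a directed or undirected graph, and let $k\ge1$. The following are equivalent:*

(i) *$\operatorname{dist}(C,D)\le k$;*

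(ii) *there is a corridor of length at most $k$ from $C$ to $D$;*

(iii) *the narrowing procedure accepts some pattern of length at most $k$.*

*In time $O((2n)^kk^2nm)$, one can decide whether these statements hold and, if so, find a shortest path from $\chi^C$ to $\chi^D$ in the graph of $P^\uparrow$.*

*Proof* Lemma 10 gives (i)⇒(iii)⇒(ii), and Lemma 9 gives (ii)⇒(i). For the algorithm, try all patterns in order of increasing length, up to length $k$. Apply the constructions of Lemmas 8 and 9 to the first corridor found. □

### 4.3 A lower bound

An instance of Set Cover consists of subsets $\Omega_1,\dots,\Omega_\mu$ of a set $\Omega$ and an integer $1\le\kappa\le\mu$. It asks whether $\Omega$ is covered by at most $\kappa$ of the subsets. The problem is NP-complete and W[2]-hard in $\kappa$. Under the Exponential Time Hypothesis, it has no algorithm with running time $f(\kappa)(|\Omega|+\mu)^{o(\kappa)}$ for any computable $f$; see [5] and [8, Chapters 13 and 14].

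Given an undirected graph $H$, form $G$ by adding nodes $s$ and $t$, each joined to all nodes of $H$. The basic cuts of $G$ are the sets $\delta(\{s\}\cup X)$ with $X\subseteq V(H)$. By Lemma 4, moving along an edge of $P^\uparrow$ means *flipping* a nonempty connected set $K\subseteq V(H)$: either $K$ is disjoint from $X$ and is added, or $K\subseteq X$ and is removed. The same description holds if every edge of $G$ is replaced by two opposite directed edges.

Put $k:=2\kappa+1$. We construct $H$ with layers $V_0,\dots,V_k$, arranged in columns of two kinds. The *trunk columns* $0,1,\dots,2k^2$ will force a short sequence of flips to sweep through the layers in order. The *memory columns* $(p,j)$, with $1\le p\le\kappa$ and $1\le j\le\mu$, will record that the $p$th chosen set is $\Omega_j$. Put $\pi(c):=c-1$ for trunk columns $c\ge1$, and $\pi(c):=0$ for all other columns.

The nodes of $H$ are as follows.

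- Layer $V_0$ has a node $(c,0,0)$ for every column $c$.
- For $0<\ell<k$, layer $V_\ell$ has a node $(c,\ell,j')$ for every column $c$ and every $1\le j'\le\mu$. There is one exception: in layer $2p$ of column $(p,j)$, only the node with $j'=j$ is present.
- Layer $V_k$ has a node $(c,k,0)$ for every trunk column $c$. It also contains the elements of $\Omega$.

Join $(c,\ell-1,j)$ to $(c',\ell,j')$ if $c'\in\{c,\pi(c)\}$ and, when $\ell$ is even, also $j=j'$. Join each $\omega\in\Omega$ to all nodes of layer $k-1$ in the columns $(p,j)$ with $\omega\in\Omega_j$. All edges run between consecutive layers. Finally, put
$$I:=V_2\cup V_4\cup\dots\cup V_{k-1},\qquad J:=I\cup V_0\cup V_k.$$
Every edge has exactly one end in $I$, except for the edges between $V_0$ and $V_1$. Every edge has exactly one end in $J$, except for the edges between $V_{k-1}$ and $V_k$.

**Lemma 11** *If $\Omega_{j_1},\dots,\Omega_{j_\kappa}$ cover $\Omega$, then $I$ can be transformed into $J$ by $k$ flips.*

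*Proof* Call the trunk columns and the columns $(p,j_p)$ *used*. Put $Y_0:=V_0$ and $Y_k:=V_k$. For $\ell\in\{2p-1,2p\}$, let $Y_\ell$ consist of the nodes $(c,\ell,j_p)$ with $c$ used.

Each set $Y_{i-1}\cup Y_i$ is connected. Its trunk nodes form a path, and every other node of $Y_{i-1}$ is adjacent to the node of $Y_i$ in column $0$. Every other node of $Y_i$ has a neighbor in $Y_{i-1}$; for the elements of $\Omega$, this is the covering property.

For $i=1,\dots,k$, add $Y_{i-1}\cup Y_i$ if $i$ is odd, and remove it if $i$ is even. These are valid flips. The nodes of $V_0\cup V_k$ are flipped once, and all other nodes twice or never. □

**Lemma 12** *If at most $k$ flips transform $I$ into $J$, then $\Omega$ is covered by at most $\kappa$ of the subsets.*

*Proof* Let $K_1,K_2,\dots$ be the flipped sets. For a flipped node $v$, let $\beta(v)$ be the last index $i$ with $v\in K_i$. Nodes with the same value of $\beta$ are all in $J$ or all outside $J$. Hence, if $v$ lies in a layer of index at most $k-2$, then either $K_{\beta(v)}=\{v\}$, or $v$ has a neighbor $w\in K_{\beta(v)}$ with $\beta(w)>\beta(v)$.

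*Claim* There are exactly $k$ flips, consecutive flipped sets intersect, and $K_i\subseteq V_{i-1}\cup V_i$ for all $i$.

Give position $c$ to the nodes of trunk column $c$, and position $0$ to all other nodes. Positions change by at most one along an edge. At most $k$ flipped sets are singletons. So one of the $k+1$ numbers $0,2k,4k,\dots,2k^2$, say $c$, differs by at least $k$ from the position of every such singleton.

The node $v_0:=(c,0,0)$ lies in $J\setminus I$ and is therefore flipped. Applying the observation above $k-1$ times gives a walk $v_0,\dots,v_{k-1}$ with $v_{q+1}\in K_{\beta(v_q)}$ and $\beta(v_{q+1})>\beta(v_q)$. Indeed, for $q\le k-2$, the node $v_q$ lies in a layer of index at most $q$, and its position is within $q$ of $c$. It follows that $\beta(v_q)=q+1$ for all $q$. So there are exactly $k$ flips, $v_0\in K_1$, and $v_i\in K_i\cap K_{i+1}$ for $0<i<k$.

Next we show by induction that $K_i\subseteq V_0\cup\dots\cup V_i$. The set $K_i$ contains a node in a layer of index less than $i$, namely $v_{i-1}$. If it also met a layer beyond $V_i$, it would contain both ends of an edge between $V_i$ and $V_{i+1}$. Neither end has been flipped before, and exactly one lies in $I$. So they cannot be flipped together.

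All nodes of $V_k$ must be flipped, and hence $V_k\subseteq K_k$. As consecutive flipped sets intersect, the same induction can now be run backwards, with $J$ in place of $I$. It gives $K_i\subseteq V_{i-1}\cup\dots\cup V_k$, which proves the claim.

Let $Y_\ell$ be the set of flipped nodes in $V_\ell$. For $0<\ell<k$, each of them is flipped an even number of times, and hence exactly in steps $\ell$ and $\ell+1$. Thus $K_i=Y_{i-1}\cup Y_i$, and all sets $Y_\ell$ are nonempty. Since $K_i$ is connected, every node of $Y_i$ has a neighbor in $Y_{i-1}$. Moreover, edges between layers $2p-1$ and $2p$ preserve the third coordinate. So all nodes of $K_{2p}$ have the same third coordinate, say $j_p$.

Let $\omega\in\Omega$. It has a neighbor in $Y_{k-1}$, which lies in some column $(p,j)$ with $\omega\in\Omega_j$. For a node of a memory column, all neighbors in the preceding layer belong to the same column. Going back layer by layer, we find a node of $Y_{2p}$ in column $(p,j)$. Its third coordinate is $j$, so $j=j_p$. Hence $\Omega_{j_1},\dots,\Omega_{j_\kappa}$ cover $\Omega$. □

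The construction has polynomial size, and $k=2\kappa+1$. By Corollary 1 and Lemma 4, a shortest path is a certificate that can be checked in polynomial time. Lemmas 11 and 12 therefore yield the counterpart to Theorem 2.

**Theorem 3** *Given a graph, basic cuts $C,D$, and an integer $k$, deciding whether $\operatorname{dist}(C,D)\le k$ is NP-complete and W[2]-hard with parameter $k$. Under the Exponential Time Hypothesis, it cannot be decided in time $f(k)\,n^{o(k)}$ for any computable function $f$. These statements hold both for undirected and for directed graphs.*
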